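\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\divg}{div}
\DeclareMathOperator{\dist}{dist}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\Wz}{\mathring W}
\newcommand{\Yz}{\mathring Y^h}
\newcommand{\uop}{\overline u}
\newcommand{\yop}{\overline y}
\newcommand{\pop}{\overline\varphi}
\newcommand{\mop}{\overline\mu}
\newcommand{\weak}{\rightharpoonup}
\newcommand{\step}[1]{\par\smallskip\noindent\fbox{#1}\ }

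\begin{document}

\title{Sharp Error Estimates For The Optimal Control Of Surface Shape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study piecewise linear finite elements for a tracking problem in which the control is the mean curvature of a graph over an $n$-dimensional domain and lies in a ball of $L^p$, $p>n$. For small data and $n=2$, Antil and Walker gave the bound $O(h|\log h|^4)$ for the $L^2$ error of the control. We determine the true order for every $n\ge2$, without smallness conditions. We assume a $C^{1,1}$ domain, $C^{1,1}$ boundary data, a target in $L^p$, quasi-uniform meshes, and a local solution that has a $W^2_p$ state and satisfies a second order sufficient condition. Then discrete local solutions exist, and the control error is $O(h^2)$ for $p>5/2$, $O(h^2|\log h|^{1/2})$ for $p=5/2$, and $O(h^{p-1/2})$ for $2<p<5/2$. Matching lower bounds hold if the multiplier of the constraint is positive and the adjoint state has a nondegenerate zero. For every $p>n$, the state, the adjoint state and a postprocessed control converge in $L^p$ with order $h^2$.
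\end{abstract}

\maketitle

\section*{Introduction}

An interface can be steered toward a desired shape by acting on its mean curvature. Motivated by the assembly of colloidal particles on curved surfaces, Antil and Walker \cite{AW14,AW18} cast this as an optimal control problem and approximated it by piecewise linear finite elements. The present paper determines how accurate that approximation is.

Throughout, $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded $C^{1,1}$ domain, $n<p<\infty$, and $\gamma:=1-n/p$. We write $W^k_q$ for the Sobolev spaces on $\Omega$, $\Wz^1_q$ for the subspace with zero trace, and $q'$ for the conjugate exponent. The norm of $L^q(D)$ is $\norm{\cdot}_{q,D}$, and $D$ is omitted if $D=\Omega$. The data are $v\in W^2_p$, $y_d\in L^p$ and $\alpha,\theta>0$. Set
\[
X_q:=W^2_q\cap\Wz^1_q,\qquad Y:=v+X_p,\qquad U_{ad}:=\{u\in L^p:\norm u_p\le\theta\}.
\]
The problem is
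\begin{equation}\label{eq:cost}
\inf\ \cJ(y,u):=\tfrac12\norm{y-y_d}_2^2+\tfrac\alpha2\norm u_2^2\quad\text{over } y\in Y,\ u\in U_{ad},
\end{equation}
subject to
\begin{equation}\label{eq:state}
\cM(y):=-\divg G(\nabla y)=u\quad\text{in }\Omega,\qquad G(\xi):=\frac{\xi}{(1+|\xi|^2)^{1/2}}.
\end{equation}

Two features make the error analysis delicate. First, the ellipticity of \eqref{eq:state} degenerates as $|\nabla y|\to\infty$. An admissible control therefore need not have a state, and discrete gradients must be bounded pointwise. Second, an optimal control $\uop$ is tied to its adjoint state $\pop$ and to a multiplier $\mop\ge0$ by
\[
\alpha\uop+\mop|\uop|^{p-2}\uop=-\pop .
\]
If $\mop>0$ and $p<3$, the second derivatives of $\uop$ can blow up where $\pop$ vanishes, in particular on $\partial\Omega$.

The closest earlier result is \cite[Corollary~3.9]{AW14}. It bounds the $L^2$ error of the control, the $W^1_2$ error of the adjoint state and the $W^1_\infty$ error of the state by $Ch|\log h|^4$. It requires $n=2$, small $v$ and $\theta$, and a second order condition, and it assumes that a discrete local solution exists. We know of no better rate for this problem. First order estimates for a related free boundary problem with a one-dimensional interface are in \cite{ANS}. Finite elements for minimal graphs, without control, go back to \cite{JT,Ra}.

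Our main result is Theorem~\ref{thm:main}. Let $\uop$ be a stationary control that satisfies a second order condition (Assumption~\ref{ass:ssc}, which is implied by the one in \cite{AW14}), and let $v\in W^2_\infty$. In every dimension, and without smallness conditions, we prove that discrete local solutions $\uop_h$ exist near $\uop$ and satisfy
\begin{equation}\label{eq:intro}
\norm{\uop-\uop_h}_2\le C\begin{cases}h^2,&p>5/2\ \text{ or }\ \mop=0,\\ h^2|\log h|^{1/2},&p=5/2,\\ h^{p-1/2},&2<p<5/2.\end{cases}
\end{equation}
There are corresponding estimates in $L^r$ for $1\le r\le p$. The borderline value $p=5/2$ is the one used in the experiments of \cite{AW14}. The loss for small $p$ does not reach the state, the adjoint state or the multiplier, which converge with order $h^2$. A pointwise postprocessing, in the spirit of \cite{MR}, removes it from the control as well. If the optimal state is in $W^2_\infty$, its $W^1_\infty$ error is $O(h)$, with no logarithm. If $v$ is only in $W^2_p$, interpolating it adds a term $O(h^{2-1/p})$, so that the order in \eqref{eq:intro} still exceeds $3/2$.

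The second result is that these rates are exact. Theorem~\ref{thm:lower} gives matching lower bounds if $\mop>0$ and $\pop$ has a nondegenerate zero. Proposition~\ref{prop:small} verifies all the hypotheses, including the second order condition, for a class of data in every domain. Corollary~\ref{cor:global} extends the estimates to global discrete minimizers, either when all admissible controls have states, or when $\alpha$ is small and $y_d$ is close to an attainable surface.

The proof has three parts. We estimate the state and the adjoint state in $L^p$ and $W^1_p$, taking the curved boundary into account. We then find the interpolation error of $\uop$, with no assumption on the zero set of $\pop$. Finally, we linearize the optimality system in a space $L^{r_0}$ in which that error is still $O(h^2)$.

\section{The State Equation}

\subsection{The Linearized Operator}

Put $L_Aw:=-\divg(A\nabla w)$. We call a family of symmetric matrix fields $A$ \emph{uniform} if it is bounded in $W^1_p$ and uniformly positive definite. Such a family is bounded in $C^{0,\gamma}(\overline\Omega)$. Since $p>n$, the Sobolev embedding gives
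\begin{equation}\label{eq:product}
\norm{fw}_{W^1_q}\le C\norm f_{W^1_p}\norm w_{W^1_q},\qquad 1<q\le p .
\end{equation}
The following lemma is known; compare \cite[Lemma~2.6]{AW14}.

\begin{lemma}[linear regularity]\label{lem:linear}
Let $A$ range over a uniform family. Then $L_A:\Wz^1_q\to W^{-1}_q$ for $1<q<\infty$, and $L_A:X_q\to L^q$ for $1<q\le p$, are isomorphisms with uniformly bounded inverses.
\end{lemma}

\begin{proof}
For continuous positive definite $A$ and $1<q<\infty$, the maps $L_A:\Wz^1_q\to W^{-1}_q$ and $-A:D^2:X_q\to L^q$ are isomorphisms; see \cite{AQ} and \cite[Theorem~9.15]{GT}. The bounds are uniform because the family is relatively compact in $C(\overline\Omega)$. For $q\le p$ and $1/s=1/q-1/p$, the embedding $W^2_q\subset W^1_s$ is compact. Hence $w\mapsto\divg A\cdot\nabla w$ is compact from $X_q$ to $L^q$, and
\[
\norm{\divg A\cdot\nabla w}_q\le\epsilon\norm w_{W^2_q}+C_\epsilon\norm w_{W^1_q}.
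\]
Thus $L_A:X_q\to L^q$ is injective and of index zero. The last inequality and $\norm w_{W^1_q}\le C\norm{L_Aw}_q$ give the uniform bound.
\end{proof}

\subsection{$W^2_p$-Strong Solutions}

All derivatives of $G$ are bounded, and $A[y]:=G'(\nabla y)$ is symmetric positive definite.

\begin{definition}[regular sets]
Let $U:=\cM(Y)\subset L^p$ be the set of controls that have a state. A set $\cN\subset U$ is \emph{regular} if the states of its elements are bounded in $W^2_p$.
\end{definition}

On a regular set the matrices $A[y]$ form a uniform family. We do not require $0\in U$, which can fail if $\Omega$ is not mean convex \cite{JS}.

\begin{theorem}[control to state map]\label{thm:state}\
\begin{enumerate}[(i)]
\item $U$ is open, and $\cM:Y\to U$ has a smooth inverse $\cS$, with $\cS'(u)=L_{A[\cS(u)]}^{-1}$.
\item If the $u_k$ lie in a regular set and $u_k\weak u$ in $L^p$, then $u\in U$ and $\cS(u_k)\to\cS(u)$ in $C^1(\overline\Omega)$.
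\item If $u_0\in U\cap U_{ad}$, then $\{u\in U_{ad}:\norm{u-u_0}_{W^{-1}_2}\le\epsilon\}$ is a regular set for some $\epsilon>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The map $\cM$ is injective because $G$ is strictly monotone. It is smooth because $W^1_p$ is an algebra, and its derivative $L_{A[y]}$ is invertible by Lemma~\ref{lem:linear}. The inverse function theorem gives (i). Part (ii) follows from injectivity and the compactness of $W^2_p\subset C^1(\overline\Omega)$.

For (iii), let $y_0=\cS(u_0)$ and write \eqref{eq:state} as $-A[y]:D^2y=u$. Perturbing the isomorphism $-A[y_0]:D^2$, we find $\eta,C>0$ such that
\[
y\in Y,\quad \cM(y)\in U_{ad},\quad\norm{\nabla(y-y_0)}_\infty\le\eta\quad\Longrightarrow\quad\norm y_{W^2_p}\le C.
\]
For such $y$, testing with $y-y_0$ gives $\norm{y-y_0}_{W^1_2}\le C\norm{\cM(y)-u_0}_{W^{-1}_2}$. By interpolation between $W^1_2$ and $W^2_p$, there is $\epsilon>0$ such that $\norm{\cM(y)-u_0}_{W^{-1}_2}\le\epsilon$ implies the better bound $\norm{\nabla(y-y_0)}_\infty\le\eta/2$.

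Take $u$ in the set in (iii) and put $u_t=u_0+t(u-u_0)$. Consider the set of $t\in[0,1]$ with $u_t\in U$ and $\norm{\nabla(\cS(u_t)-y_0)}_\infty\le\eta$. It contains $0$, it is closed by (ii), and it is open by (i) and the better bound. Hence it contains $1$.
\end{proof}

\section{Optimality Conditions}

We write $\cJ(u):=\cJ(\cS(u),u)$ for $u\in U$. An \emph{optimal control} is a global minimizer of $\cJ$ on $U\cap U_{ad}$.

\subsection{Existence Of An Optimal Control}

Our statements on global minimizers concern two situations. The local theory needs neither.
\begin{enumerate}
\item[(A)] $U_{ad}\subset U$. This includes the setting of \cite[Definition~1.11]{AW14}.
\item[(B)] There is $y_*\in Y$ with $u_*:=\cM(y_*)\in U_{ad}$, and $\norm{y_d-y_*}_2+\alpha\le\delta$. Here $\delta>0$ is sufficiently small; it may depend on $y_*$ and $\theta$, but not on $y_d$ or $\alpha$.
\end{enumerate}
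In (B) the surface $y_*$ may be arbitrarily steep, and $\theta$ arbitrarily large.

\begin{theorem}[existence]\label{thm:exist}
Under (A) or (B) there is a regular set $\cN$ that eventually contains every minimizing sequence. Every such sequence has a subsequence that converges in $L^2$ to an optimal control.
\end{theorem}

\begin{proof}
Under (A) take $\cN=U_{ad}$. It is compact in $W^{-1}_2$, hence regular by Theorem~\ref{thm:state}(iii).

Under (B) let $\cN$ be the set of Theorem~\ref{thm:state}(iii) with $u_0=u_*$. We claim that, for some $\eta>0$, every feasible pair with $\norm{y-y_*}_2\le\eta$ has $u\in\cN$. Otherwise there are feasible pairs with $y_k\to y_*$ in $L^2$, $u_k\notin\cN$ and $u_k\weak u$ in $L^p$. We use Minty's monotonicity argument. For $\zeta\in C_c^\infty(\Omega)$ and $z=y_*+t\zeta$,
\begin{equation}\label{eq:minty}
\int(u_k-\cM(z))(y_k-z)\ge0 .
\end{equation}
Let $k\to\infty$, divide by $|t|$, and let $t\to0^\pm$. This gives $u=u_*$, so $u_k\to u_*$ in $W^{-1}_2$, a contradiction. Now a feasible pair with cost at most $\cJ(u_*)+\delta$ has $\norm{y-y_*}_2\le C\sqrt\delta\le\eta$, so its control lies in $\cN$.

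In both cases a minimizing sequence has a weakly convergent subsequence. By Theorem~\ref{thm:state}(ii) the tracking terms converge. Hence the limit is optimal and the $L^2$ norms of the controls converge, which gives strong convergence.
\end{proof}

\subsection{First Order Necessary Conditions}

For $u\in U$ and $y=\cS(u)$, the adjoint state is
\begin{equation}\label{eq:adjoint}
\varphi(u):=L_{A[y]}^{-1}(y-y_d)\in X_p .
\end{equation}
It depends smoothly on $u$, and $\cJ'(u)=\alpha u+\varphi(u)$. For $\mu\ge0$ define the real functions
\[
m(t):=|t|^{p-2}t,\qquad\beta_\mu(t):=\alpha t+\mu m(t),\qquad g_\mu:=\beta_\mu^{-1}.
\]
Then $0<g_\mu'\le1/\alpha$, and $g_\mu(s)$ is locally Lipschitz in $(\mu,s)$.

\begin{definition}[stationary control]
A control $\uop\in U\cap U_{ad}$, with $\yop=\cS(\uop)$ and $\pop=\varphi(\uop)$, is \emph{stationary} if there is $\mop\ge0$ such that
\begin{equation}\label{eq:kkt}
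\beta_{\mop}(\uop)+\pop=0,\qquad\mop\,(\theta-\norm{\uop}_p)=0 .
\end{equation}
\end{definition}

The derivative of $\norm u_p^p$ does not vanish at $u\ne0$, so every local minimizer is stationary by the multiplier rule. The multiplier is unique. The function $\uop=g_{\mop}(-\pop)$ is Lipschitz and vanishes on $\partial\Omega$.

\begin{remark}
In \cite[Corollary~2.8]{AW14} an active control is taken to be a multiple of $\pop$, as it would be for a ball in $L^2$. For $p>2$ this must be replaced by \eqref{eq:kkt}, which is the source of the three cases in \eqref{eq:intro}.
\end{remark}

\subsection{Second Order Sufficient Conditions}

Differentiating \eqref{eq:adjoint} gives
\begin{equation}\label{eq:phiprime}
\varphi'(u)w=L_{A[y]}^{-1}\Big(z+\divg\big(G''(\nabla y)[\nabla z,\nabla\varphi(u)]\big)\Big),\qquad z=L_{A[y]}^{-1}w .
\end{equation}

\begin{lemma}[derivative of the adjoint]\label{lem:phiprime}
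Let $\cN$ be regular and $1<q\le p$. The operators $\cS'(u)$ and $\varphi'(u)$ are bounded from $L^q$ to $X_q$, uniformly for $u\in\cN$. If $u_k\in\cN$, $u_k\weak u$ in $L^p$ and $w_k\weak w$ in $L^q$, then $\varphi(u_k)\to\varphi(u)$ in $C^1(\overline\Omega)$ and $\varphi'(u_k)w_k\weak\varphi'(u)w$ in $X_q$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:linear} bounds $\varphi(u)$ in $X_p$ and $z$ in $X_q$. By \eqref{eq:product} it then bounds \eqref{eq:phiprime} in $X_q$. Along the sequence, $\nabla\cS(u_k)$ converges uniformly. We may therefore pass to the limit, in turn, in the weak equations for $\varphi(u_k)$, $\cS'(u_k)w_k$ and $\varphi'(u_k)w_k$. Uniqueness identifies the limits.
\end{proof}

For a stationary control, the Hessian of the Lagrangian is
\[
\cH(w):=\int_\Omega\beta_{\mop}'(\uop)w^2+\int_\Omega w\,\varphi'(\uop)w,\qquad w\in L^2 .
\]

\begin{assumption}\label{ass:ssc}
$\cH(w)>0$ for all $w\in L^2\setminus\{0\}$ with $\mop\int_\Omega m(\uop)w=0$.
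\end{assumption}

Assumption~1 of \cite{AW14} asks for $\cJ''(\uop)w^2\ge c\norm w_2^2$ on the cone of feasible directions. That cone contains an open half-space of $L^p$. By evenness and density the inequality then holds on all of $L^2$. Since $\cH(w)\ge\cJ''(\uop)w^2$, it implies our assumption.

The next lemma uses a standard contradiction argument; see \cite{CT12}.

\begin{lemma}[quadratic growth in $L^2$]\label{lem:growth}
Let $\uop$ be stationary and satisfy Assumption~\ref{ass:ssc}. There are $\epsilon,c>0$ such that $\cN_\epsilon:=\{u\in U_{ad}:\norm{u-\uop}_2\le\epsilon\}$ is regular and
\[
\cJ(u)\ge\cJ(\uop)+c\norm{u-\uop}_2^2\qquad\text{for all }u\in\cN_\epsilon .
\]
\end{lemma}

\begin{proof}
Regularity follows from Theorem~\ref{thm:state}(iii). Suppose that $u_k=\uop+t_kw_k\in U_{ad}$, with $t_k\downarrow0$, $\norm{w_k}_2=1$ and $\cJ(u_k)<\cJ(\uop)+t_k^2/k$. We may assume that $w_k\weak w$ in $L^2$ and $u_k\to\uop$ a.e. Taylor's formula, \eqref{eq:kkt} and Lemma~\ref{lem:phiprime} give
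\[
\frac{t_k^2}{k}>-t_k\mop\int m(\uop)w_k+\frac{t_k^2}2\Big(\alpha+\int w\,\varphi'(\uop)w+o(1)\Big).
\]
Expanding $\mop(\norm{u_k}_p^p-\norm{\uop}_p^p)\le0$ gives
\[
0\ge t_k\mop\int m(\uop)w_k+\frac{t_k^2}2\,\mop\int c_kw_k^2,\qquad c_k:=2\int_0^1(1-s)\,m'(\uop+st_kw_k)\,ds\ge0 .
\]
Dividing each inequality by $t_k$ shows that $\mop\int m(\uop)w=0$. Since $c_k\to m'(\uop)$ a.e., Egorov's theorem and weak lower semicontinuity give $\liminf\int c_kw_k^2\ge\int m'(\uop)w^2$. Adding the two inequalities, we obtain
\[
0\ge\alpha(1-\norm w_2^2)+\cH(w).
\]
As $\norm w_2\le1$, this is impossible both for $w=0$ and for $w\neq0$.
\end{proof}

\section{Discrete Control Problem}

Let $\Sigma_t:=\{x\in\Omega:\dist(x,\partial\Omega)\le t\}$. We use a conforming, shape regular, quasi-uniform family of simplicial meshes. Their elements $K$ have diameter at most $h$ and fill Lipschitz polyhedra $\Omega_h$ with
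\begin{equation}\label{eq:mesh}
\Omega_h\subset\Omega,\qquad\Omega\setminus\Omega_h\subset\Sigma_{C_0h^2}.
\end{equation}
For convex $\Omega$ this holds when the boundary vertices lie on $\partial\Omega$. In general one moves these vertices inward by $O(h^2)$. From now on $h$ is sufficiently small, and constants do not depend on it.

Let $Y^h$ be the space of continuous piecewise linear functions on $\Omega_h$, let $\Yz$ be its subspace with zero boundary values, and put $U^h_{ad}:=\{u_h\in Y^h:\norm{u_h}_{p,\Omega_h}\le\theta\}$. Discrete controls and elements of $\Yz$ are extended by zero, so that $U^h_{ad}\subset U_{ad}$. Let $I_h$ be the Lagrange interpolation operator, and define
\begin{equation}\label{eq:tau}
\tau_h:=h^2+\norm{v-I_hv}_{p,\partial\Omega_h}.
\end{equation}
The scaled trace inequality gives $\tau_h\le Ch^{2-1/p}$. If $v\in W^2_\infty$, then $\tau_h\le Ch^2$, because $|\partial\Omega_h|\le C$ by part (i) of the next lemma. Inserting $I_hw$ and using the inverse inequality, we also have
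\begin{equation}\label{eq:inverse}
\norm{\nabla(w-w_h)}_{\infty,\Omega_h}\le Ch^{-n/p}\big(\norm{\nabla(w-w_h)}_{p,\Omega_h}+h\norm w_{W^2_p}\big)
\end{equation}
for $w\in W^2_p$ and $w_h\in Y^h$.

\begin{lemma}[traces and interpolation]\label{lem:geom}
Let $1\le q<\infty$.
\begin{enumerate}[(i)]
\item $\norm w_{q,\partial\Omega_h}\le C\norm w_{W^1_q}$ for $w\in W^1_q$.
\item $\norm w_{q,\partial\Omega_h}\le Ch^{2-2/q}\norm{\nabla w}_q$ for $w\in\Wz^1_q$, and $\norm w_{q,\partial\Omega_h}\le Ch^2\norm w_{W^2_q}$ for $w\in X_q$.
\item There is a linear map $\Pi_h:\Wz^1_1\to\Yz$ such that, for $k=1,2$ and $w\in W^k_q\cap\Wz^1_q$,
\[
\norm{w-\Pi_hw}_{q,\Omega_h}+h\norm{\nabla(w-\Pi_hw)}_{q,\Omega_h}\le Ch^k\norm w_{W^k_q}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For small $t$, integration along normals gives $\norm w_{q,\Sigma_t}\le Ct^{1/q}\norm w_{W^1_q}$, and also $\norm w_{q,\Sigma_t}\le Ct\norm{\nabla w}_{q,\Sigma_t}$ if $w\in\Wz^1_q$. The elements touching $\partial\Omega_h$ lie in $\overline{\Sigma_{2h}}$. Summing their scaled trace inequalities gives
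\[
\norm w^q_{q,\partial\Omega_h}\le C\big(h^{-1}\norm w_{q,\Sigma_{2h}}^q+h^{q-1}\norm{\nabla w}_q^q\big),
\]
and (i) follows.

For (ii), let $\Sigma=\Sigma_{2C_0h^2}$. Take a cutoff $\xi$ that equals $1$ on $\Sigma_{C_0h^2}$, vanishes in $\Omega\setminus\Sigma$, and has $|\nabla\xi|\le Ch^{-2}$. Part (i) with exponent $1$, applied to $\xi|w|^q$, gives
\[
\norm w_{q,\partial\Omega_h}^q\le C\int_\Sigma\big(h^{-2}|w|^q+|w|^{q-1}|\nabla w|\big)\le Ch^{2q-2}\norm{\nabla w}^q_{q,\Sigma}.
\]
For $w\in X_q$ we use in addition $\norm{\nabla w}_{q,\Sigma}\le Ch^{2/q}\norm w_{W^2_q}$.

The Scott--Zhang interpolant \cite{SZ} on $\Omega_h$ satisfies the estimate in (iii), and its boundary values are weighted averages over boundary facets. Let $\Pi_hw$ be obtained by setting these values to zero. The change has $L^q$ norm at most $Ch^{1/q}\norm w_{q,\partial\Omega_h}\le Ch^k\norm w_{W^k_q}$. The inverse inequality bounds its gradient.
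\end{proof}

\subsection{Discrete Linear Equations}

Let $A$ range over a uniform family, and put $a(w,z):=\int_{\Omega_h}A\nabla w\cdot\nabla z$. Stability estimates of the kind proved here go back to Rannacher and Scott \cite{RS}; see \cite{DLM} for curved boundaries and \cite{DRS} for arbitrary dimension. We need them for $W^1_p$ coefficients and $C^{1,1}$ domains, so we include proofs. These use the localization of \cite{NS} and a dyadic decomposition as in \cite{SW}.

\begin{lemma}[duality]\label{lem:dual}
For $2\le q<\infty$ and $e\in W^1_q(\Omega_h)$,
\[
\norm e_{q,\Omega_h}\le C\Big(h\norm{\nabla e}_{q,\Omega_h}+\norm e_{q,\partial\Omega_h}+\sup_\psi|a(e,\Pi_h\psi)|\Big),
\]
where $\psi$ ranges over the unit ball of $X_{q'}$.
\end{lemma}

\begin{proof}
Extend $f\in L^{q'}(\Omega_h)$ by zero, and let $\psi=L_A^{-1}f\in X_{q'}$. Then
\[
\int_{\Omega_h}ef=a(e,\psi-\Pi_h\psi)+a(e,\Pi_h\psi)-\int_{\partial\Omega_h}e\,A\nabla\psi\cdot\nu .
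\]
Now apply Lemmas~\ref{lem:linear} and \ref{lem:geom}.
\end{proof}

We next set up the localization. Let $B=B(x_0,R)$ with $x_0\in\overline\Omega$ and $h\le R\le\operatorname{diam}\Omega$, and let $kB$ denote the concentric ball of radius $kR$. Take $\chi\in C_c^\infty(3B)$ with $\chi=1$ on $2B$ and $|D^k\chi|\le CR^{-k}$. For affine $\ell$ and $1\le s\le\infty$,
\begin{equation}\label{eq:super}
\norm{\nabla(\chi\ell-I_h(\chi\ell))}_{s,K}\le C\frac hR\big(\norm{\nabla\ell}_{s,K}+R^{-1}\norm\ell_{s,K}\big).
\end{equation}
For $z_h\in\Yz$, let $\hat z_h$ be $z_h$ minus its mean over $4B$ if $4B\subset\Omega_h$, and let $\hat z_h=z_h$ otherwise. In the second case $z_h$ vanishes on a fixed fraction of $6B$, by \eqref{eq:mesh}. So in both cases
\begin{equation}\label{eq:poincare}
I_h(\chi\hat z_h)\in\Yz,\qquad\norm{\hat z_h}_{s,4B}\le CR\norm{\nabla z_h}_{s,6B}.
\end{equation}
Suppose that $w_h\in\Yz$ and that $F$, extended by zero outside $\Omega_h$, satisfies
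\begin{equation}\label{eq:linF}
a(w_h,z_h)=\int F\cdot\nabla z_h\qquad\text{for all }z_h\in\Yz .
\end{equation}
Let $\omega$ be either $w_h$ or $\hat w_h$, and let $\norm{\nabla z_h}_{s'}=1$. The product rule gives
\begin{equation}\label{eq:local}
a(I_h(\chi\omega),z_h)=\int_{\Omega_h}\big(\omega A\nabla\chi\cdot\nabla z_h-\hat z_hA\nabla w_h\cdot\nabla\chi\big)+E,
\end{equation}
where
\[
E=\int F\cdot\nabla I_h(\chi\hat z_h)+a\big(w_h,\chi\hat z_h-I_h(\chi\hat z_h)\big)+a\big(I_h(\chi\omega)-\chi\omega,z_h\big).
\]
By \eqref{eq:super} and \eqref{eq:poincare},
\[
|E|\le C\norm F_{s,4B}+C\frac hR\big(\norm{\nabla w_h}_{s,4B}+R^{-1}\norm\omega_{s,4B}\big).
\]

\begin{lemma}[discrete inf-sup condition]\label{lem:infsup}
For $2\le q<\infty$ and $w_h\in\Yz$,
\[
\norm{\nabla w_h}_q\le C\sup_{z_h\in\Yz}\frac{a(w_h,z_h)}{\norm{\nabla z_h}_{q'}} .
\]
\end{lemma}

\begin{proof}
By the Hahn--Banach theorem, the claim is equivalent to $\norm{\nabla w_h}_q\le C\norm F_q$ for solutions of \eqref{eq:linF}. It holds for $q=2$. We assume it for some $s\ge2$ and prove it for all $q>s$ with $\lambda:=n(1/s-1/q)\le1/2$. Finitely many such steps reach any exponent.

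\step1 Take $\omega=w_h$ in \eqref{eq:local}. In the second term of the integral, write $A=A(x_0)+O(R^\gamma)$ and integrate the part with $A(x_0)$ by parts. Since $I_h(\chi w_h)=w_h$ on $B$, the claim for $s$ gives, for every solution of \eqref{eq:linF},
\begin{equation}\label{eq:cacc}
\norm{\nabla w_h}_{s,B}\le C\Big(\norm F_{s,4B}+R^{-1}\norm{w_h}_{s,4B}+\big(\tfrac hR+R^\gamma\big)\norm{\nabla w_h}_{s,4B}\Big).
\end{equation}

\step2 Let $w\in\Wz^1_q$ solve $L_Aw=-\divg F$, so that $\norm{\nabla w}_q\le C\norm F_q$. Then $e_h:=w_h-\Pi_hw$ solves \eqref{eq:linF} with $F-A\nabla\Pi_hw$ in place of $F$. Moreover $a(w_h-w,\cdot)=0$ on $\Yz$. Lemmas~\ref{lem:dual} and \ref{lem:geom} therefore give
\begin{equation}\label{eq:eh}
\norm{e_h}_q\le Ch\big(\norm F_q+\norm{\nabla e_h}_q\big).
\end{equation}
Let $R=\kappa h$ with $\kappa\ge4$. Choose balls $B$ such that each element lies in one of them and the overlap of the balls $4B$ is bounded in terms of $n$. Apply \eqref{eq:cacc} to $e_h$. Pass from $L^s$ to $L^q$ by the inverse inequality on the left and by H\"older's inequality on the right. Summing $q$-th powers and using \eqref{eq:eh}, we get
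\[
\norm{\nabla e_h}_q\le C\kappa^\lambda\Big(\norm F_q+\big(\kappa^{-1}+(\kappa h)^\gamma\big)\norm{\nabla e_h}_q\Big),
\]
with $C$ independent of $\kappa$. Since $\lambda<1$, the last term is absorbed by taking first $\kappa$ large and then $h$ small.
\end{proof}

Define the Ritz projection $P_h\eta\in\Yz$ by $a(P_h\eta-\eta,z_h)=0$ for all $z_h\in\Yz$.

\begin{lemma}[pointwise gradient bound]\label{lem:point}
For $\eta\in W^1_\infty(\Omega_h)$,
\[
\norm{\nabla P_h\eta}_\infty\le C\big(\norm{\nabla\eta}_{\infty,\Omega_h}+h^{-1}\norm\eta_{\infty,\Omega_h}\big).
\]
\end{lemma}

\begin{proof}
Fix $x_0\in\Omega_h$.

\step1 Let $w_h$ solve \eqref{eq:linF} with $F=0$ on $4B$. We show that
\begin{equation}\label{eq:lip}
\norm{\nabla w_h}_{\infty,B}\le CR^{-n/p}N,\qquad N:=\norm{\nabla w_h}_{p,6B}.
\end{equation}
Use \eqref{eq:local} with $s=p$ and $\omega=\hat w_h$, and put $W_h=I_h(\chi\omega)$. The integral there equals $\int f\hat z_h$, where
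\[
f=-\divg(\omega A\nabla\chi)-A\nabla w_h\cdot\nabla\chi .
\]
We have $\norm\omega_{p,4B}\le CRN$, and $\norm\omega_{\infty,4B}\le CN$ by Morrey's inequality. Hence $\norm f_p\le CN/R$. If $4B\subset\Omega_h$, we subtract from $f$, on $4B$, its mean over $4B$. In either case the integral is now $\int fz_h$.

Let $W=L_A^{-1}f$. Then $\norm W_{W^2_p}\le CN/R$ and $|a(W_h-W,z_h)|=|E|\le ChN/R$. Lemma~\ref{lem:infsup}, applied to $W_h-\Pi_hW$, and \eqref{eq:inverse} give $\norm{\nabla(W_h-W)}_{\infty,\Omega_h}\le Ch^\gamma N/R$. The oscillation of $\nabla W$ on $B\cap\Omega$ is at most $CR^\gamma N/R$. So the oscillation of $\nabla w_h=\nabla W_h$ on $B\cap\Omega_h$ is at most $CR^{-n/p}N$. Since $|B\cap\Omega_h|\ge cR^n$, \eqref{eq:lip} follows.

\step2 Normalize $\eta$ so that the bracket in the lemma equals $1$, and let $R_j=2^jh$. A dyadic partition of unity gives $\eta=\sum_{j\ge0}\eta_j$, where $\eta_j$ vanishes outside $B(x_0,96R_j)$ and, for $j\ge1$, inside $B(x_0,24R_j)$. With a further cutoff write $\eta_j=\eta_j'+\eta_j''$, where $\eta_j'=0$ on $\Sigma_h$ and $\eta_j''=0$ outside $\Sigma_{2h}$. All these functions are $O(h)$ and have gradients $O(1)$. Lemmas~\ref{lem:infsup} and \ref{lem:dual} give
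\[
\norm{\nabla P_h\eta_j''}_p\le C(hR_j^{n-1})^{1/p},\qquad
h^{-1}\norm{P_h\eta_j'}_p+\norm{\nabla P_h\eta_j'}_p\le CR_j^{n/p}.
\]
For $j\ge1$ apply \eqref{eq:lip} with $R=R_j$ to both projections. For $P_h\eta_j'$, bound $N$ by \eqref{eq:cacc} on the ball $6B$. This gives
\[
\norm{\nabla P_h\eta_j}_{\infty,B(x_0,h)}\le C\big((h/R_j)^{1/p}+R_j^\gamma\big).
\]
For $j=0$ the same bound follows from the inverse inequality. The sum over all $j$ with $R_j\le\operatorname{diam}\Omega$ is bounded.
\end{proof}

\subsection{Discrete State And Adjoint Equations}

Given $u\in L^p$, the discrete state $y_h\in I_hv+\Yz$ and the discrete adjoint state $\varphi_h\in\Yz$ are defined by
\begin{align}
\int_{\Omega_h}G(\nabla y_h)\cdot\nabla z_h&=\int_{\Omega_h}uz_h,\label{eq:dstate}\\
\int_{\Omega_h}A[y_h]\nabla\varphi_h\cdot\nabla z_h&=\int_{\Omega_h}(y_h-y_d)z_h,\label{eq:dadj}
\end{align}
for all $z_h\in\Yz$. By strict monotonicity, \eqref{eq:dstate} has at most one solution. If it has one, \eqref{eq:dadj} is uniquely solvable.

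\begin{theorem}[error estimates on the state and adjoint]\label{thm:fe}
Let $\cN$ be regular. There are $h_0,C>0$ such that \eqref{eq:dstate} is solvable for all $u\in\cN$ and $h\le h_0$. With $y=\cS(u)$ and $\varphi=\varphi(u)$,
\begin{align}
\norm{\nabla(y-y_h)}_{p,\Omega_h}+\norm{\nabla(\varphi-\varphi_h)}_{p,\Omega_h}&\le Ch,\label{eq:fe1}\\
\norm{y-y_h}_{p,\Omega_h}+\norm{\varphi-\varphi_h}_p&\le C\tau_h .\label{eq:fe2}
\end{align}
Moreover, for every $\tilde y_h\in I_hv+\Yz$,
\begin{equation}\label{eq:fe3}
\norm{\nabla(y-y_h)}_{\infty,\Omega_h}\le C\big(\norm{\nabla(y-\tilde y_h)}_{\infty,\Omega_h}+h^{-1}\norm{y-\tilde y_h}_{\infty,\Omega_h}\big).
\end{equation}
\end{theorem}

\begin{proof}
In this proof, integrals and Lebesgue norms are over $\Omega_h$ unless indicated. Let $A=A[y]$ and $\cR(e):=G(\nabla y+\nabla e)-G(\nabla y)-A\nabla e$, so that $|\cR(e)|\le C|\nabla e|^2$. For $e=y_h-y$, equation \eqref{eq:dstate} reads
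\begin{equation}\label{eq:erry}
a(e,z_h)=-\int\cR(e)\cdot\nabla z_h\qquad\text{for all }z_h\in\Yz .
\end{equation}

\step1 Let $e_0=I_hv+\Pi_h(y-v)-y$, so that $\norm{\nabla e_0}_p\le Ch$. Define $T:\Yz\to\Yz$ by
\[
a(e_0+Tw_h,z_h)=-\int\cR(e_0+w_h)\cdot\nabla z_h .
\]
If $\norm{\nabla w_h}_p\le Mh$, then Lemma~\ref{lem:infsup} and \eqref{eq:inverse} give
\[
\norm{\nabla Tw_h}_p\le C_1h+C(1+M)^2h^{1+\gamma}.
\]
For $M=2C_1$ and small $h$, Brouwer's theorem provides a fixed point. Hence $y_h$ exists, with $\norm{\nabla e}_p\le Ch$ and $\norm{\nabla e}_\infty\le Ch^\gamma$.

\step2 By \eqref{eq:erry}, $y_h-\tilde y_h=P_h(y-\tilde y_h)+r_h$, where $r_h$ solves \eqref{eq:linF} with $F=-\cR(e)$. Fix $q>n/\gamma$. Lemma~\ref{lem:infsup} and the inverse inequality give $\norm{\nabla r_h}_\infty\le Ch^{\gamma-n/q}\norm{\nabla e}_\infty$. This term can be absorbed, and Lemma~\ref{lem:point} yields \eqref{eq:fe3}.

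\step3 Let $\psi$ be in the unit ball of $X_{p'}$, and put $\psi_h=\Pi_h\psi$. Since $p>n$, we have $X_{p'}\subset\Wz^1_{p/(p-2)}$, and so
\begin{equation}\label{eq:psi}
\norm{\nabla\psi_h}_{p/(p-2)}\le C .
\end{equation}
As $\norm{\cR(e)}_{p/2}\le Ch^2$, \eqref{eq:erry} gives $|a(e,\psi_h)|\le Ch^2$. On $\partial\Omega_h$ we have $e=(I_hv-v)+(v-y)$. Hence $\norm e_{p,\partial\Omega_h}\le C\tau_h$ by Lemma~\ref{lem:geom}(ii). Lemma~\ref{lem:dual} now gives $\norm e_p\le C\tau_h$.

\step4 The adjoint error $e^*=\varphi_h-\varphi$ satisfies
\begin{equation}\label{eq:errphi}
a(e^*,z_h)=\int ez_h-\int(A[y_h]-A)(\nabla\varphi+\nabla e^*)\cdot\nabla z_h .
\end{equation}
Here $|A[y_h]-A|\le C|\nabla e|$ and $|\nabla\varphi|\le C$. Lemma~\ref{lem:infsup}, applied to $\varphi_h-\Pi_h\varphi$, gives $\norm{\nabla e^*}_p\le Ch+Ch^\gamma\norm{\nabla e^*}_p$. This proves \eqref{eq:fe1}.

Next take $z_h=\psi_h$ in \eqref{eq:errphi}. We have
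\[
(A[y_h]-A)(\nabla\varphi+\nabla e^*)=G''(\nabla y)[\nabla e,\nabla\varphi]+O\big(|\nabla e|^2+|\nabla e||\nabla e^*|\big).
\]
By \eqref{eq:psi}, the remainder contributes $O(h^2)$. Replacing $\psi_h$ by $\psi$ in the leading term also costs $O(h^2)$. Since $G$ is a gradient, $G''$ is a symmetric trilinear form. Therefore
\[
a(e^*,\psi_h)=\int e\psi_h-\int\nabla e\cdot\Psi+O(h^2),\qquad\Psi:=G''(\nabla y)[\nabla\varphi,\nabla\psi].
\]
By \eqref{eq:product}, $\Psi$ is bounded in $W^1_{p'}$. Integration by parts and Lemma~\ref{lem:geom}(i) give
\[
|a(e^*,\psi_h)|\le C\big(\norm e_p+\norm e_{p,\partial\Omega_h}+h^2\big)\le C\tau_h .
\]
Finally, $|e^*|=|\varphi|\le Ch^2$ on $\overline\Omega\setminus\Omega_h$. Lemma~\ref{lem:dual} gives \eqref{eq:fe2}.
\end{proof}

\subsection{Discrete Optimal Control Problem}

The scheme is that of \cite{AW14}, posed on $\Omega_h$:
\begin{equation}\label{eq:dcost}
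\inf\ \cJ_h(u_h):=\tfrac12\norm{y_h-y_d}_{2,\Omega_h}^2+\tfrac\alpha2\norm{u_h}_2^2 ,
\end{equation}
over all $u_h\in U^h_{ad}$ for which \eqref{eq:dstate} has a solution $y_h$. By the implicit function theorem, the solvability of \eqref{eq:dstate} is an open condition, and $y_h$ depends smoothly on $u_h$. Hence every local solution is a \emph{discrete stationary control}, that is, there is $\mu_h\ge0$ such that
\begin{equation}\label{eq:dkkt}
\int_{\Omega_h}\big(\beta_{\mu_h}(u_h)+\varphi_h\big)z_h=0\quad\text{for all }z_h\in Y^h,\qquad\mu_h(\theta-\norm{u_h}_p)=0 .
\end{equation}
Theorem~\ref{thm:fe} and \eqref{eq:mesh} show that, for every regular set $\cN$,
\begin{equation}\label{eq:costconv}
\sup\big\{|\cJ_h(u_h)-\cJ(u_h)|:u_h\in\cN\cap U^h_{ad}\big\}\to0\qquad\text{as }h\to0 .
\end{equation}

We need two lemmas. The first is a weighted form of a result of \cite{DDW}, proved by the band matrix argument of \cite{De}.

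\begin{lemma}[weighted projection]\label{lem:proj}
Let $b$ be measurable with $0<b_0\le b\le b_1$. Let $w_h\in Y^h$ satisfy $\int_{\Omega_h}bw_hz_h=\int_{\Omega_h}fz_h$ for all $z_h\in Y^h$. Then
\[
\norm{w_h}_{r,\Omega_h}\le C(b_0,b_1)\norm f_{r,\Omega_h},\qquad1\le r\le\infty .
\]
\end{lemma}

\begin{proof}
Let $\phi_i$ be the nodal basis. The symmetric matrix $M=(h^{-n}\int b\phi_i\phi_j)$ has its spectrum in a fixed interval $[c,\Lambda]$, $c>0$. Thus $M^{-1}=\Lambda^{-1}\sum_k(I-M/\Lambda)^k$. The $k$-th power has at most $C(k+1)^n$ nonzero entries in each row. Its $\ell^\infty$ operator norm is therefore at most $C(k+1)^{n/2}(1-c/\Lambda)^k$, which is summable. By symmetry and interpolation, $M^{-1}$ is bounded on every $\ell^r$. Scaling gives the claim.
\end{proof}

For a stationary control and $1\le r\le p$, put $\sigma:=(3-p)r$ and
\begin{equation}\label{eq:rho}
\rho_r(h):=\begin{cases}h^2,&\sigma<1\ \text{ or }\ \mop=0,\\ h^2|\log h|^{1/r},&\sigma=1\ \text{ and }\ \mop>0,\\ h^{p-1+1/r},&\sigma>1\ \text{ and }\ \mop>0.\end{cases}
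\end{equation}
For $r=2$ these are the rates in \eqref{eq:intro}. If $\mop>0$, the function $g=g_{\mop}$ satisfies $g''=-\beta_{\mop}''(g)/\beta_{\mop}'(g)^3$. Hence, on bounded sets,
\begin{equation}\label{eq:g2}
c|s|^{p-3}\le-g''(s)\operatorname{sign}s\le C|s|^{p-3},\qquad s\ne0 .
\end{equation}

The second lemma makes no assumption on the zero set of $\pop$. Its place is taken by an integration by parts, a device that is familiar from the theory of composition operators \cite{BM}.

\begin{lemma}[interpolation of the control]\label{lem:interp}
If $\uop$ is stationary and $1\le r\le p$, then $\norm{\uop-I_h\uop}_{r,\Omega_h}\le C\rho_r(h)$.
\end{lemma}

\begin{proof}
If $\mop=0$ or $p\ge3$, then $g'$ is locally Lipschitz. Hence $\uop\in W^2_p$, and the claim is standard. Let $\mop>0$ and $p<3$, and put $f=-\pop$ and $f_h=I_hf$. Then $I_h\uop=I_hg(f_h)$ and
\begin{equation}\label{eq:gfh}
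\norm{\uop-g(f_h)}_{r,\Omega_h}\le Ch^2 .
\end{equation}

\step1 Let $M_K=\max_K|f_h|$, and let $\omega_K$ be the oscillation of $f_h$ on $K$. Elements with $M_K=0$ contribute nothing. On the others,
\begin{equation}\label{eq:elem}
\norm{g(f_h)-I_hg(f_h)}_{\infty,K}\le C\omega_K^2M_K^{p-3}.
\end{equation}
Indeed, $f_h$ is affine on $K$, so the left side is at most twice the error of a first order Taylor polynomial of $g$ on the interval $f_h(K)$. If $\omega_K\le M_K/2$, then $|g''|\le CM_K^{p-3}$ on that interval. Otherwise we use $g'\in C^{0,p-2}$, which gives the bound $C\omega_K^{p-1}\le C\omega_K^2M_K^{p-3}$.

\step2 For $t>0$ let $T_t=\max(-t,\min(f_h,t))$. We integrate by parts on each element and use the continuity of $\nabla f$:
\begin{align*}
\int_{\{|f_h|\le t\}}|\nabla f_h|^2&=\int_{\Omega_h}\nabla f_h\cdot\nabla T_t\\
&=\sum_K\int_{\partial K}T_t\,\nabla(f_h-f)\cdot\nu+\int_{\partial\Omega_h}T_t\,\nabla f\cdot\nu\le Ct .
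\end{align*}
In the last step we used $\sum_K\norm{\nabla(f_h-f)}_{1,\partial K}\le C\norm f_{W^2_p}$, which follows from the scaled trace inequality.

\step3 For $t=2^{-j}\norm f_\infty$, $j\ge0$, consider the elements with $t/2<M_K\le t$. They satisfy $\omega_K\le C\min(t,h)$ and, by Step~2, $\sum|K|\omega_K^2\le Ch^2t$. Hence \eqref{eq:elem} gives
\[
\norm{g(f_h)-I_hg(f_h)}_{r,\Omega_h}^r\le Ch^2\sum_{t\le h}t^{2r-1-\sigma}+Ch^{2r}\sum_{t>h}t^{1-\sigma}.
\]
Since $2r-1-\sigma=r(p-1)-1>0$, the first term is $O(h^{2r+1-\sigma})$. The second is $O(h^{2r})$ for $\sigma<1$, $O(h^{2r}|\log h|)$ for $\sigma=1$, and $O(h^{2r+1-\sigma})$ for $\sigma>1$. Finally, $(2r+1-\sigma)/r=p-1+1/r$.
\end{proof}

We can now prove the main result. Recall that $\tau_h\le Ch^2$ if $v\in W^2_\infty$, and that $\tau_h\le Ch^{2-1/p}$ in general.

\begin{theorem}[error estimates for the control problem]\label{thm:main}
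Let $\uop$ be stationary and satisfy Assumption~\ref{ass:ssc}. There are $\epsilon,h_0>0$ such that the following holds for $h\le h_0$.
\begin{enumerate}[(i)]
\item Problem \eqref{eq:dcost} has a local solution $\uop_h$ with $\norm{\uop-\uop_h}_2<\epsilon$.
\item Let $\uop_h$ be any discrete stationary control with $\norm{\uop-\uop_h}_2\le\epsilon$, and let $\yop_h$, $\pop_h$, $\mop_h$ be its state, adjoint state and multiplier. Then
\begin{gather}
\norm{\uop-\uop_h}_r\le C_r\big(\rho_r(h)+\tau_h\big),\qquad1\le r\le p,\label{eq:m1}\\
\norm{\yop-\yop_h}_{p,\Omega_h}+\norm{\pop-\pop_h}_p+|\mop-\mop_h|+\norm{\uop-g_{\mop_h}(-\pop_h)}_p\le C\tau_h,\label{eq:m2}\\
\norm{\nabla(\yop-\yop_h)}_{p,\Omega_h}+\norm{\nabla(\pop-\pop_h)}_{p,\Omega_h}\le Ch.\label{eq:m3}
\end{gather}
Moreover $\norm{\nabla(\yop-\yop_h)}_{\infty,\Omega_h}\le Ch^{1-n/p}$, and this improves to $Ch$ if $\yop\in W^2_\infty$.
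\end{enumerate}
\end{theorem}

\begin{proof}
Let $\cN_\epsilon$ be the convex regular set of Lemma~\ref{lem:growth}.

\step1 \emph{Existence.} We localize as in \cite{CT02}. Rescaling $I_h\uop$ if its norm exceeds $\theta$, we obtain $\hat u_h\in U^h_{ad}$ with $\hat u_h\to\uop$ uniformly. Let $\uop_h$ minimize $\cJ_h$ on the compact set $\cN_\epsilon\cap U^h_{ad}$. By Lemma~\ref{lem:growth} and \eqref{eq:costconv},
\[
c\norm{\uop_h-\uop}_2^2\le\cJ(\uop_h)-\cJ(\uop)\le\cJ(\hat u_h)-\cJ(\uop)+o(1)\to0 .
\]
So $\uop_h$ is a local solution of \eqref{eq:dcost} for small $h$. This proves (i), also for any smaller $\epsilon$.

For a discrete stationary control $u_h$ put
\[
t_h:=\norm{\varphi_h-\pop}_p+|\mu_h-\mop| .
\]
We claim that, after decreasing $\epsilon$ and $h_0$, all such controls in $\cN_\epsilon$ satisfy
\begin{equation}\label{eq:claim}
\norm{u_h}_\infty+t_h/\tau_h\le C .
\end{equation}
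If not, there is a sequence $h\to0$ along which $u_h\to\uop$ in $L^2$ and the left side tends to infinity. Steps 2 and 3 exclude this.

\step2 \emph{Uniform convergence.} By \eqref{eq:fe1} and \eqref{eq:inverse}, the $\varphi_h$ are uniformly Lipschitz. By \eqref{eq:fe2} and Lemma~\ref{lem:phiprime}, they converge to $\pop$ in $L^p$, hence uniformly. Testing \eqref{eq:dkkt} with $u_h$ gives $\mu_h\theta^p\le C$. The functions $u^*:=g_{\mu_h}(-\varphi_h)$ are uniformly Lipschitz, and $|u^*|\le M-1$ for some fixed $M$.

Let $\tilde\beta$ equal $\beta_{\mu_h}$ on $[-M,M]$, and extend it continuously with slope $\alpha$. Minimizing a strictly convex functional, we find $\tilde u\in Y^h$ such that
\[
\int_{\Omega_h}(\tilde\beta(\tilde u)+\varphi_h)z_h=0\qquad\text{for all }z_h\in Y^h .
\]
Since $\varphi_h=-\tilde\beta(u^*)$, this reads $\int_{\Omega_h}b(\tilde u-u^*)z_h=0$, with a difference quotient $b$ that satisfies $\alpha\le b\le C$. Lemma~\ref{lem:proj}, applied to $\tilde u-I_hu^*$, gives $\norm{\tilde u-u^*}_{\infty,\Omega_h}\le Ch$. Hence $|\tilde u|\le M$, and $\tilde u$ solves the first equation in \eqref{eq:dkkt}. By strict monotonicity $\tilde u=u_h$. Thus
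\[
\norm{u_h-g_{\mu_h}(-\varphi_h)}_\infty\le Ch .
\]
Every accumulation point $\mu$ of the $\mu_h$ therefore satisfies $\beta_\mu(\uop)=-\pop$. If $\uop\ne0$, this forces $\mu=\mop$. If $\uop=0$, then $\pop=0$ and $u_h\to0$ uniformly, so that $\mu_h=0=\mop$ for small $h$. In both cases $\mu_h\to\mop$ and $u_h\to\uop$ uniformly. In particular, $t_h/\tau_h\to\infty$.

\step3 \emph{Linearization.} Put $e_h=u_h-\uop$ and $b_h=\int_0^1\beta_{\mop}'(\uop+se_h)\,ds$. Subtracting \eqref{eq:kkt} from \eqref{eq:dkkt} gives
\begin{equation}\label{eq:erru}
\int_{\Omega_h}\big(b_he_h+\varphi_h-\pop+(\mu_h-\mop)\,m(u_h)\big)z_h=0\qquad\text{for all }z_h\in Y^h .
\end{equation}
We apply Lemma~\ref{lem:proj} to $u_h-I_h\uop$, use Lemma~\ref{lem:interp}, and note that $|\uop|\le Ch^2$ outside $\Omega_h$. This gives
\begin{equation}\label{eq:quasi}
\norm{e_h}_r\le C\big(\rho_r(h)+t_h\big),\qquad1\le r\le p .
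\end{equation}
The only property of $u_h$ used here, besides stationarity, is a bound on $\norm{u_h}_\infty$.

If $p\ge3$, let $r_0=p$. If $p<3$, then $n=2$, and we choose $r_0\in(1,2]$ with $(3-p)r_0<1$. In both cases $\rho_{r_0}(h)=h^2$, and $X_{r_0}\subset L^p$ compactly. By \eqref{eq:quasi}, $e_h/t_h$ is bounded in $L^{r_0}$. Along a subsequence,
\[
e_h/t_h\weak w\ \text{ in }L^{r_0},\qquad(\mu_h-\mop)/t_h\to\lambda .
\]
Now write
\[
\varphi_h-\pop=\big(\varphi_h-\varphi(u_h)\big)+\int_0^1\varphi'(\uop+se_h)e_h\,ds .
\]
The first term is $O(\tau_h)=o(t_h)$ in $L^p$, by \eqref{eq:fe2}. Lemma~\ref{lem:phiprime} and dominated convergence then give $(\varphi_h-\pop)/t_h\to\varphi'(\uop)w$ strongly in $L^p$. Consequently
\begin{equation}\label{eq:one}
\norm{\varphi'(\uop)w}_p+|\lambda|=1 .
\end{equation}
Take $z_h=I_h\zeta$ with $\zeta\in C_c^\infty(\Omega)$ in \eqref{eq:erru}, and divide by $t_h$. Since $b_h\to\beta_{\mop}'(\uop)$ uniformly, the limit is
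\begin{equation}\label{eq:limit}
\beta_{\mop}'(\uop)w+\varphi'(\uop)w+\lambda m(\uop)=0 .
\end{equation}
In particular $w\in L^p\subset L^2$.

Next, $(\norm{u_h}_p^p-\norm{\uop}_p^p)/t_h\to p\int m(\uop)w$. The complementarity conditions imply
\[
(\mu_h-\mop)\big(\norm{u_h}_p^p-\norm{\uop}_p^p\big)\ge0,
\]
so $\lambda\int m(\uop)w\ge0$. If $\mop>0$, both norms equal $\theta$ for small $h$, and so $\int m(\uop)w=0$. Testing \eqref{eq:limit} with $w$ gives $\cH(w)=-\lambda\int m(\uop)w\le0$. Assumption~\ref{ass:ssc} now yields $w=0$. Then $\lambda=0$, by \eqref{eq:limit} if $\uop\neq0$ and by Step~2 if $\uop=0$. This contradicts \eqref{eq:one} and proves \eqref{eq:claim}.

\step4 \emph{The estimates.} Inequalities \eqref{eq:claim} and \eqref{eq:quasi} give \eqref{eq:m1}. Inequality \eqref{eq:claim} also bounds the last three terms in \eqref{eq:m2}. Let $y=\cS(\uop_h)$. By Lemma~\ref{lem:phiprime},
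\begin{gather*}
\norm{y-\yop}_p\le C\norm{\uop_h-\uop}_{r_0}\le C\tau_h,\\
\norm{y-\yop}_{W^2_p}+\norm{\varphi(\uop_h)-\pop}_{W^2_p}\le C\norm{\uop_h-\uop}_p\le Ch .
\end{gather*}
Together with Theorem~\ref{thm:fe}, this completes \eqref{eq:m2} and proves \eqref{eq:m3}. The bound $Ch^{1-n/p}$ follows from \eqref{eq:inverse}.

Finally let $\yop\in W^2_\infty$. Let $\tilde y_h\in I_hv+\Yz$ agree with $y$ at the interior vertices. Since $|y-v|\le Ch^2$ on $\partial\Omega_h$, the nodal values of $\tilde y_h-I_hy$ are $O(h^2)$. Interpolating $\yop$ and $y-\yop$ separately, we see that the right side of \eqref{eq:fe3} is $O(h)$. As $\norm{\nabla(y-\yop)}_\infty\le Ch$, the last assertion follows.
\end{proof}

\begin{remark}
If $\partial\Omega$ and $v$ are of class $C^{2,\kappa}$, then $\yop\in W^2_\infty$. This follows from Schauder theory \cite[Theorem~6.14]{GT}, because $A[\yop]$ and $\uop$ are H\"older continuous.

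Some regularity beyond $W^2_p$ is necessary for a $W^1_\infty$ bound of nearly first order, such as the one in \cite{AW14}. Let $n=2$, let the mesh fit a straight piece of $\partial\Omega$ around $0$, and let $v$ be a nonzero multiple of $|x|^{1+\kappa}$ with $1-2/p<\kappa<1$. Then $v\in W^2_p$. On a boundary edge containing $0$, the tangential derivative of any state varies by at least $ch^\kappa$, while that of a discrete state is constant. So the exponent $1-n/p$ cannot be raised in general.
\end{remark}

\begin{corollary}[global solutions]\label{cor:global}
Assume (A) or (B), and let every optimal control satisfy Assumption~\ref{ass:ssc}. Then there are finitely many optimal controls, and \eqref{eq:dcost} has a global solution for small $h$. Each global solution satisfies the estimates of Theorem~\ref{thm:main}(ii) for one of the optimal controls $\uop$.
\end{corollary}

\begin{proof}
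The optimal controls form a compact subset of $L^2$ by Theorem~\ref{thm:exist}, and they are isolated by Lemma~\ref{lem:growth}. So there are finitely many. The controls $\hat u_h$ of Step~1 above show that \eqref{eq:dcost} is feasible and that $\limsup_{h\to0}\inf\cJ_h\le\min\cJ$. The feasible pairs $(y_h,u_h)$ form a closed set on which the cost is coercive, so a global solution $\uop_h$ exists.

For small $h$, it lies in the set $\cN$ of Theorem~\ref{thm:exist}. Under (A) this is clear. Under (B) we repeat the argument given there for discrete pairs $(y_k,u_k)$ with $h_k\to0$, decreasing $\delta$ if necessary. Inequality \eqref{eq:minty} holds on $\Omega_{h_k}$ when $z$ in the second factor is replaced by the discrete state of $\cM(z)$, and that state converges to $z$ by Theorem~\ref{thm:fe}.

By \eqref{eq:costconv}, the $\uop_h$ now form a minimizing sequence for $\cJ$. By Theorem~\ref{thm:exist}, their $L^2$ distance to the set of optimal controls tends to zero. Hence Theorem~\ref{thm:main}(ii) applies.
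\end{proof}

\section{Lower Bounds And Examples}

\subsection{Lower Bounds}

The following bounds hold for every piecewise linear function, on every family of meshes considered above.

\begin{theorem}[sharpness]\label{thm:lower}
Let $\uop\ne0$ be stationary and let $1\le r\le p$. If $\mop>0$ and $(3-p)r\ge1$, assume also that
\begin{equation}\label{eq:nondeg}
\pop(x_0)=0\quad\text{and}\quad\nabla\pop(x_0)\ne0\qquad\text{for some }x_0\in\overline\Omega .
\end{equation}
Then there is $c>0$ such that, for small $h$,
\[
\inf_{w_h\in Y^h}\norm{\uop-w_h}_{r,\Omega_h}\ge c\,\rho_r(h).
\]
Likewise, the $L^1(\Omega_h)$ distance from $Y^h$ is at least $ch^2$ for $\pop$, and for $\yop$ unless $\yop$ is affine. Condition \eqref{eq:nondeg} holds whenever $\int_\Omega(\yop-y_d)\ne0$.
\end{theorem}

\begin{proof}
The last assertion follows from $\int_\Omega(\yop-y_d)=-\int_{\partial\Omega}A[\yop]\nabla\pop\cdot\nu$. Below, $\eta_K\ge0$ is a smooth function supported in a ball $B_K\subset K$ of radius $ch$, with $\int\eta_K=|K|$ and $|D^k\eta_K|\le Ch^{-k}$.

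\step1 Let $w\in W^2_1(B)$ be a function that is not affine on a ball $B\subset\subset\Omega$. Choose $\zeta\in C_c(B)$ and indices $i,j$ with $\int\zeta\,\partial_{ij}w\ne0$. Pick points $x_K\in K$. The functions $\zeta_h=\sum_K\zeta(x_K)\eta_K$ converge to $\zeta$ weakly$^*$ in $L^\infty$. For $w_h\in Y^h$,
\[
\Big|\int\zeta_h\,\partial_{ij}w\Big|=\Big|\int(w-w_h)\,\partial_{ij}\zeta_h\Big|\le Ch^{-2}\norm{w-w_h}_{1,B}.
\]
Hence $\norm{w-w_h}_{1,B}\ge ch^2$. This applies to $\pop$, and to $\yop$ if it is not affine. It also applies to $\uop$. Indeed, on a component of $\{\uop\ne0\}$ the control is locally in $W^2_p$, and it is not affine because it vanishes on the boundary of that component. This settles the case $\rho_r(h)=h^2$.

\step2 Let $\mop>0$ and $\sigma\ge1$, so that $p<3$ and $n=2$. We use the notation of Lemma~\ref{lem:interp}. By \eqref{eq:nondeg}, $f$ vanishes on a $C^1$ arc $\Gamma$ through $x_0$; if $x_0\in\partial\Omega$, we take a piece of $\partial\Omega$. There is a disc $D$ centered at $x_0$ such that $|\nabla f_h|\ge c$ on all elements meeting $D$. On such an element $f_h$ is affine, so we can choose $B_K$ on one side of its zero line. By \eqref{eq:g2},
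\begin{align*}
c|K|M_K^{p-3}&\le\Big|\int\eta_K\,g''(f_h)|\nabla f_h|^2\Big|=\Big|\int(g(f_h)-w_h)\Delta\eta_K\Big|\\
&\le Ch^{-2}|K|^{1-1/r}\norm{g(f_h)-w_h}_{r,K}.
\end{align*}
Since $M_K\le C(\dist(x,\Gamma)+h)$ for $x\in K$, summation gives
\[
\norm{g(f_h)-w_h}_{r,\Omega_h}^r\ge ch^{2r}\int_{D\cap\Omega_h}(\dist(x,\Gamma)+h)^{-\sigma}dx\ge ch^{2r}\int_h^{c}t^{-\sigma}dt\ge c\rho_r(h)^r .
\]
In this case $h^2=o(\rho_r(h))$, so \eqref{eq:gfh} finishes the proof.
\end{proof}

\subsection{An Active Constraint}

For the following data, the second order condition can be proved rather than assumed.

\begin{proposition}[exact rates]\label{prop:small}
Let $v\in W^2_\infty$ and $0\in U$. Suppose that the minimal graph $y_0=\cS(0)$ satisfies $y_0\ne y_d$ a.e.\ and $\int_\Omega(y_0-y_d)\ne0$. Let $\alpha>0$ be arbitrary, and let $\theta$ be sufficiently small. Then (A) holds, and every stationary control has $\mop>0$ and satisfies Assumption~\ref{ass:ssc} and \eqref{eq:nondeg}. Consequently, for $1\le r\le p$ and small $h$, every global solution of \eqref{eq:dcost} satisfies
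\[
c\,\rho_r(h)\le\min\big\{\norm{\uop-\uop_h}_r:\uop\text{ optimal}\big\}\le C\rho_r(h).
\]
\end{proposition}

\begin{proof}
A small ball of $L^p$ around $0$ is regular, so (A) holds. For small $\theta$ we have $\int(\yop-y_d)\ne0$, so \eqref{eq:nondeg} holds. The first and second derivatives of $\varphi(0)$ vanish a.e.\ on its zero set. Since $y_0\ne y_d$ a.e., \eqref{eq:adjoint} shows that $\varphi(0)\ne0$ a.e.

Let $\theta_k\to0$, and let $u_k$ be stationary for $\theta_k$, with multiplier $\mu_k$ and Hessian $\cH_k$. Along a subsequence, $u_k\to0$ a.e. Put $b_k=\mu_k|u_k|^{p-2}$. From $(\alpha+b_k)|u_k|=|\varphi(u_k)|\to|\varphi(0)|$ we get $b_k\to\infty$ a.e. In particular, $\mu_k>0$ for large $k$.

Suppose that $\cH_k(w_k)\le0$ with $\norm{w_k}_2=1$. Then $\int b_kw_k^2\le C$, and Egorov's theorem shows that $w_k\weak0$ in $L^2$. By Lemma~\ref{lem:phiprime}, $\int w_k\,\varphi'(u_k)w_k\to0$. Hence $\liminf\cH_k(w_k)\ge\alpha$, a contradiction. The two-sided estimate now follows from Corollary~\ref{cor:global} and Theorem~\ref{thm:lower}.
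\end{proof}

For example, $v=0$ and $y_d=1$ satisfy the hypotheses in every domain. So each of the three rates in \eqref{eq:intro} is attained.

\subsection{Steep Surfaces}

Let $\yop\in Y$ be any surface with $\uop:=\cM(\yop)\in X_p$. For $v=0$, every $\yop\in C_c^\infty(\Omega)$ qualifies. Let $\theta\ge\norm{\uop}_p$ and $y_d=\yop+\alpha L_{A[\yop]}\uop$. Then $\pop=-\alpha\uop$, so $\uop$ is stationary with $\mop=0$. For $z=\cS'(\uop)w$ we have $\norm{\nabla z}_2^2\le C\norm z_2\norm w_2$. By \eqref{eq:phiprime},
\[
\cH(w)\ge\alpha\norm w_2^2+\norm z_2^2-C\alpha\norm z_2\norm w_2,
\]
with $C$ independent of $\alpha$. Hence Assumption~\ref{ass:ssc} holds for small $\alpha$. Theorem~\ref{thm:main} thus covers arbitrarily steep surfaces and arbitrarily large $\theta$.

\section{Conclusion and future work}

Under a second order condition and for $C^{1,1}$ boundary data, the piecewise linear scheme is second order accurate in the state, the adjoint state and the multiplier. This holds in every dimension and without smallness conditions. The control converges with the rate $\rho_r(h)$, which in general no piecewise linear function can improve.

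Several questions remain open. Our constants depend on $\alpha$ and on the solution. We have not shown that the term $h^{2-1/p}$ for rough boundary data is attained. Domains with corners, such as the square in some experiments of \cite{AW14}, are not covered. Neither are optimal surfaces with vertical tangents, which lie outside $Y$.

\end{document}
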